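# Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order virtual elements on convex polygonal meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-level overlapping Schwarz preconditioners with GDSW and RGDSW coarse spaces are analyzed for the virtual element method of degree $k$ for the Poisson problem in 2D, with the standard d-recipe stabilization and orthonormal moments. A condition number bound that is polylogarithmic in $k$ is proved, also for a single layer of overlap. The mesh is assumed to be quasi-uniform and to consist of convex polygons without short edges and with angles bounded away from $0$ and $\pi$. The subdomains are assumed to be uniformly Lipschitz. Nothing is assumed about the stability constants of the method. In fact, on every element that is not a triangle, the condensed discrete energy is shown to exceed the exact one by a factor of order $k$ for some traces. The proof instead identifies the discrete energy with a penalized polynomial extension problem, and then localizes polynomials on polygons without raising their total degree.

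**Key words.** domain decomposition, overlapping Schwarz preconditioners, GDSW, virtual element method, d-recipe stabilization, polynomial extension

**MSC codes.** 65N55, 65N30, 65F08, 41A10

## 1. Introduction

The virtual element method (VEM) [4, 1] provides conforming discretizations of any degree $k$ on polygonal meshes. Its bilinear form is the sum of a polynomial consistency term and a stabilization. For high degrees, a common choice is the d-recipe stabilization of [5] together with orthonormal interior moments [14].

For finite elements, degree-robust domain decomposition is well understood. Vertex-patch Schwarz methods have bounded condition numbers on quadrilaterals [17] and simplices [18], and substructuring methods have polylogarithmic ones [3]. For VEM, overlapping Schwarz methods were analyzed for $k=1$ in [9], and a $p$-multigrid method was analyzed in [2]. The bound $C(1+\log(Hk^2/h))^2$ for BDDC and FETI-DP in [6] relies on the equivalence of the discrete and exact energies, so $C$ contains the stability constants. The degree-explicit estimates of these constants that we know of for the conforming method degenerate algebraically in $k$; see [15].

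Bevilacqua, Klawonn, Lanser, and Wasiak [7] proved a degree-explicit bound for high-order finite elements with the Generalized Dryja–Smith–Widlund (GDSW) coarse space [10] and its reduced variant RGDSW [11]. They observed similar behavior numerically for VEM with the d-recipe, and left its analysis open. Three-dimensional experiments are reported in [8].

In this work, we give such an analysis for the unmodified d-recipe method. On quasi-uniform meshes of uniformly convex polygons (Assumption 2.1) and for uniformly Lipschitz subdomains (Assumption 3.1), we prove
$$
\kappa(M^{-1}A)\le C\Bigl(1+\frac H\delta+\frac{h^2}{\delta^2}(\log k)^{\beta}\Bigr)\Bigl(1+\log\frac{Hk^2}{h}\Bigr).
$$
Here $H$, $h$, and $\delta$ are the subdomain size, the mesh size, and the overlap. The exponent $\beta$ depends only on the shape of the elements, but it is large in general.

The usual route through the trace seminorm is closed, because that equivalence fails by a factor of order $k$ (Proposition 4.5). Two results replace it.

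- The condensed d-recipe energy of a trace $g$ is uniformly equivalent to $\min_{q\in\mathbb P_k}|q|_{H^1(K)}^2+k^2h^{-1}\|g-q\|^2_{L^2(\partial K)}$ (Theorem 4.4).
- This energy admits a decomposition into vertex contributions with polylogarithmic constants (Theorem 4.9).

The second result is the main difficulty. A polynomial that vanishes on one edge also vanishes where the line of that edge meets the other edge lines, typically outside the element. Traces on different edges are therefore coupled, and the extension theorems for triangles and tensor-product spaces [3] do not apply. We remove this coupling by an approximate division (Lemma 4.7).

Section 2 describes the discretization and Section 3 the preconditioners. The bound is proved in Section 4.

## 2. Model problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. We consider the Poisson problem in $H^1_0(\Omega)$ with bilinear form $\int_\Omega\nabla u\cdot\nabla v$.

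### 2.1. Virtual element discretization

**Assumption 2.1.** The mesh $\mathcal T_h$ is conforming and consists of convex polygons $K$ with diameters $h_K\le h$. For some $c_0>0$, all edges have length at least $c_0h$, and all interior angles lie in $[c_0,\pi-c_0]$.

Let $k\ge2$, and let $\mathbb B_k(\partial K)$ be the space of continuous functions on $\partial K$ that have degree at most $k$ on each edge. The local space $V_h^k(K)\supset\mathbb P_k$ may be the original one [4] or the enhanced one [1], since both give the same stiffness matrix. Its degrees of freedom (DOFs) are

- the values at the $k+1$ Gauss–Lobatto points of each edge, which determine the trace in $\mathbb B_k(\partial K)$;
- the moments $|K|^{-1/2}\int_Kv\chi_\alpha$, where $\{\chi_\alpha\}$ is the $L^2(K)$-orthonormal basis of $\mathbb P_{k-2}$ obtained by Gram–Schmidt from the monomials ordered by degree.

Let $\{\varphi_i\}$ be the dual basis. The projector $\Pi$ onto $\mathbb P_k$ preserves the mean value over $K$ and satisfies
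$$
\int_K\nabla\Pi v\cdot\nabla p=\int_{\partial K}v\,\partial_{\mathbf n}p-\int_Kv\,\Delta p\qquad\forall p\in\mathbb P_k. \tag{2.1}
$$
The d-recipe form is given by
$$
a_h^K(v,v)=|\Pi v|^2_{H^1(K)}+\sum_id_i\,\mathrm{dof}_i(v-\Pi v)^2,\qquad d_i=\max\bigl\{1,|\Pi\varphi_i|^2_{H^1(K)}\bigr\}.
$$
It is invariant under dilations of $K$. We denote the global space by $V_h\subset H_0^1(\Omega)$, set $a_h=\sum_Ka_h^K$, and write $A$ for the matrix of $a_h$.

## 3. Overlapping Schwarz method with GDSW coarse spaces

Let $\Omega_1,\dots,\Omega_N$ be non-overlapping subdomains, each a union of elements. The interface $\bigcup_i\partial\Omega_i\setminus\partial\Omega$ is partitioned into vertices $\mathcal V$ and edges $\mathcal E$. An edge is an open arc of mesh edges shared by two subdomains.

**Assumption 3.1.** The domains $H^{-1}\Omega_i$ have diameters in $[c_0,1]$ and uniformly bounded Lipschitz character. The number of vertices and edges on $\partial\Omega_i$ is uniformly bounded.

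We obtain $\Omega_i'$ from $\Omega_i$ by adding all touching elements $\nu\ge1$ times, and we assume $\delta:=\nu h\le H$. Let $R_i$ restrict to the DOFs that belong only to elements of $\Omega_i'$. The preconditioner is
$$
M^{-1}=\Phi(\Phi^TA\Phi)^{-1}\Phi^T+\sum_{i=1}^NR_i^T(R_iAR_i^T)^{-1}R_i .
$$
For GDSW, $\Phi$ has one column $\phi_{\mathcal P}$ for each vertex or edge $\mathcal P$. This function equals one at the nodes of $\mathcal P$, vanishes at the other interface nodes, and minimizes $a_h$ under these conditions.

### 3.1. RGDSW

For RGDSW, $\Phi$ has one column $\phi_{\mathcal V}+\sum_{\mathcal E}\phi_{\mathcal E}/n_{\mathcal E}$ per vertex. The sum runs over the edges ending at $\mathcal V$, and $n_{\mathcal E}$ is the number of endpoints of $\mathcal E$ in $\Omega$. In both variants, the columns sum to one on every subdomain that does not touch $\partial\Omega$.

## 4. Condition number bound for GDSW and RGDSW

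**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let $k\ge2$. For both coarse spaces,*
$$
\kappa(M^{-1}A)\le C\Bigl(1+\frac H\delta+\frac{h^2}{\delta^2}(\log k)^{\beta}\Bigr)\Bigl(1+\log\frac{Hk^2}{h}\Bigr).
$$
*The constant $C$ depends only on $\Omega$ and the constants in the two assumptions. The exponent $\beta$ depends only on $c_0$. One can take $\beta=0$ if all elements are triangles, and $\beta=6$ if all are triangles or parallelograms.*

**Remark 4.2.** We have not optimized $\beta$. The value given by the proof grows linearly with the number of edges per element and is in the hundreds for general quadrilaterals. On such meshes, the theorem is an asymptotic statement.

### 4.1. Auxiliary results

We set $L=\log k$. We write $a\lesssim b$ for $a\le Cb$, with $C$ as in the theorem, and $a\simeq b$ if also $b\lesssim a$. We write $a\preceq b$ if $a\lesssim L^cb$ for some $c=c(c_0)$.

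Until the end of Section 4.4, $K$ has diameter one. We denote the $L^2(K)$ norm and inner product by $\|\cdot\|$ and $(\cdot,\cdot)$, the $L^2(\partial K)$ inner product by $\langle\cdot,\cdot\rangle$, and the $H^j(K)$ seminorm by $|\cdot|_j$. Subscripts $e$ and $\partial K$ indicate $L^2$ norms on these sets. For an edge $e$ and a vertex $z$,

- $\ell_e$ is the affine function that measures, on $K$, the distance to the line of $e$;
- $\lambda_z$ is the edgewise linear hat function of $z$;
- $D_z=(X-z)\cdot\nabla$, where $X$ is the position.

By Assumption 2.1, $K$ has $n_K\lesssim1$ edges and contains a disc of radius $\gtrsim1$. Moreover, $\ell_e(z)\gtrsim1$ for every vertex $z\notin e$.

We use the following classical facts [19, 16]. For $f\in\mathbb P_k$, we have the inverse inequalities
$$
|f|_1\lesssim k^2\|f\|,\qquad\|f\|_{\partial K}\lesssim k\|f\|,\qquad\|f'\|_e\lesssim k^2\|f\|_e. \tag{4.1}
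$$
For $v\in H^s(K)$, $s\in\{1,2\}$, and $j\ge0$, there is $q\in\mathbb P_j$ with
$$
\|v-q\|+(j+1)^{-1}|v-q|_1\lesssim(j+1)^{-s}\|v\|_{H^s}. \tag{4.2}
$$
Univariate polynomials of degree at most $k$ satisfy Bernstein's inequality
$$
\int_0^1x^{1+i}(1-x)f'^2\,dx\le k(k+1+i)\int_0^1x^if^2\,dx,\qquad i=0,1. \tag{4.3}
$$
The Gauss–Lobatto rule on $e$, with nodes $X_i$ and weights $w_i$, is exact for degree $2k-1$. Its endpoint weights are $\simeq k^{-2}$, and
$$
\|f\|_e^2\le\sum_iw_if(X_i)^2\le3\|f\|_e^2\qquad\forall f\in\mathbb P_k. \tag{4.4}
$$
Finally, for univariate polynomials of degree at most $j\ge1$ and $\xi\in[0,1]$, the estimates of Christoffel functions give
$$
\min_{f(\xi)=1}\int_0^1f^2\simeq\frac{\sqrt{\xi(1-\xi)}}j+\frac1{j^2},\qquad\min_{f(0)=0,\ f'(0)=1}\int_0^1f^2\simeq j^{-6}. \tag{4.5}
$$

Let $W\in\mathbb P_{n_K}$ satisfy $W\simeq1$ on $K$. Truncating the geometric series for $1/W$ after $O(L)$ terms gives a polynomial $\pi_W$ with
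$$
\|1-W\pi_W\|_{W^{1,\infty}(K)}\le k^{-10}. \tag{4.6}
$$
We fix an integer $m\simeq L$ such that $\deg\pi_W+n_K\le m/2$ for the polynomials $W$ used below. Statements involving $m$ are made for $k\ge k_0$, where $k_0=k_0(c_0)$ is sufficiently large. In particular, $m\le k/2$.

The Wachspress coordinates [22] of $K$ have the form $W_z/W$. Here $W_z$ is the sine of the angle at $z$ times $\prod_{e\not\ni z}\ell_e$, and $W=\sum_zW_z\simeq1$. Their traces are the $\lambda_z$. Hence $\Lambda_z:=W_z\pi_W$ vanishes on the edges not containing $z$, and
$$
\deg\Lambda_z\le m/2,\qquad\|\Lambda_z\|_{W^{1,\infty}(K)}\lesssim1,\qquad|\Lambda_z-\lambda_z|\le k^{-10}\ \text{ on }\partial K. \tag{4.7}
$$

**Lemma 4.3 (Smoothing).** *There is a linear operator $S$ on $\mathbb P_k$ that does not raise the degree and satisfies*
$$
f-Sf\in\mathbb P_{k-m},\qquad|Sf|_j\lesssim|f|_j,\qquad|Sf|_{j+1}\lesssim Lk\,|f|_j\qquad(j=0,1).
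$$
*Moreover, for each vertex $z$, every $p\in\mathbb P_{k-1}$ can be written as $p=p_0+D_zp_1$ with $p_0\in\mathbb P_{k-m}$, $p_1\in\mathbb P_{k-1}$, and*
$$
\|p_0\|_{H^1}\lesssim\|p\|_{H^1},\qquad\|\nabla p_1\|_{H^1}\lesssim L^2\|p\|_{H^1}.
$$

*Proof.* By convexity, $2((D_z+1)f,f)=\int_{\partial K}(X-z)\cdot\mathbf n\,f^2\ge0$. Von Neumann's inequality [20] for the Cayley transform then gives, for rational $F$ and in the $L^2(K)$ operator norm on $\mathbb P_k$,
$$
\|F(D_z)\|\le\sup_{\operatorname{Re}\zeta\ge-1}|F(\zeta)|.
$$
Also, $\nabla F(D_z)=F(D_z+1)\nabla$. Let
$$
B(\zeta)=\prod_{j=k-m+1}^k\frac{\zeta-j}{\zeta+2+j},\qquad F=1-B.
$$
Polynomials that are homogeneous of degree $j$ about $z$ are eigenfunctions of $D_z$ with eigenvalue $j$. Thus $B(D_z)$ maps $\mathbb P_k$ into $\mathbb P_{k-m}$. On the half-plane, each factor of $B$ has modulus at most one. It follows that $|B|\le1$, $|B'|\lesssim L/k$, and $|\zeta F(\zeta)|\lesssim Lk$ there.

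Set $S=F(D_{z_1})F(D_{z_2})F(D_{z_3})$ for three consecutive vertices. The first two properties follow. The commutator
$$
[D_{z'},F(D_z)]=\bigl(F(D_z+1)-F(D_z)\bigr)(z-z')\cdot\nabla
$$
has norm $\lesssim Lk$ by (4.1). Hence $\|D_{z_i}S\|\lesssim Lk$ for $i=1,2,3$. The differences of the $D_{z_i}$ are derivatives in two independent directions, so $|Sf|_1\lesssim Lk\|f\|$. For $j=1$, apply the same argument to $\nabla f$ with $F(\cdot+1)$.

Finally, $|B(0)|\simeq1$, so $1-B(\zeta)/B(0)=\zeta F_1(\zeta)$ with $|F_1|\lesssim L/k$. Take $p_1=F_1(D_z)Sp$ and $p_0=p-Sp+B(D_z)Sp/B(0)$. ∎

### 4.2. The condensed d-recipe energy

For $g\in L^2(\partial K)$, define
$$
E_K(g)=\min_{q\in\mathbb P_k}\Bigl(|q|_1^2+\frac{k^2}{h_K}\|g-q\|_{\partial K}^2\Bigr).
$$
Its square root is a dilation-invariant seminorm that vanishes on constants.

**Theorem 4.4.** *For $k\ge2$ and $g\in\mathbb B_k(\partial K)$,*
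$$
\min\{a_h^K(v,v):v\in V_h^k(K),\ v|_{\partial K}=g\}\simeq E_K(g).
$$

*Proof.* Place the origin at the center of a largest inscribed disc, so that $X\cdot\mathbf n\simeq1$ on $\partial K$. Let $D=X\cdot\nabla$.

*Step 1: boundary weights.* We show that $d_i\simeq k^2w_i$, where the two quadrature weights at a vertex are added. Let $\rho_i$ be the distance from $X_i$ to the nearer endpoint of its edge. By (4.4) and (4.5),
$$
w_i\ge\|\varphi_i\|^2_{\partial K}\gtrsim\sqrt{\rho_i}/k+k^{-2}.
$$
By (2.1) and (4.1), $|\Pi\varphi_i|_1\lesssim k\|\varphi_i\|_{\partial K}$. Hence $d_i\lesssim k^2w_i$.

At a vertex, the reverse bound follows from $d_i\ge1$. If $X_i$ is interior to $e$, let $e'$ be the other edge at the nearer endpoint. Take $p=f_1(\ell_{e'})f_2(\ell_e)$, where $f_1$ and $f_2$ are the two minimizers in (4.5) for $j=\lfloor k/2\rfloor$ and $\xi=\ell_{e'}(X_i)$. The univariate inverse inequality gives $|p|_1^2\lesssim k^4w_ik^{-6}$. Exactness of the quadrature gives $(\nabla\Pi\varphi_i,\nabla p)=-w_i$. Thus $d_i\gtrsim k^2w_i$.

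Choosing $q=\Pi v$ and using (4.4), we obtain $E_K(g)\lesssim a_h^K(v,v)$.

*Step 2: interior weights.* Let $\chi=\chi_\alpha$ have degree $j$. Since $\chi\perp\mathbb P_{j-1}$,
$$
\int_{\partial K}X\cdot\mathbf n\,\chi^2=2+2(D\chi,\chi)=2(j+1),\qquad|\chi|_1^2=\langle\chi,\partial_{\mathbf n}\chi\rangle\lesssim k\|\chi\|_{\partial K}|\chi|_1.
$$
Green's formula and (4.1) give $|(\chi,\Delta p)|\lesssim k\sqrt{j+1}\,|p|_1$ for $p\in\mathbb P_k$. Hence $d_\alpha\lesssim k^2(j+1)$.

*Step 3: upper bound.* Let $q$ attain $E_K(g)$. Let $w\in V_h^k(K)$ have trace $g-q$ and zero moments. We take $v=q+w$, so we must show $a_h^K(w,w)\lesssim k^2\|w\|_{\partial K}^2$.

The polynomial $r=\Pi w$ has zero mean and satisfies $|r|_1\lesssim k\|w\|_{\partial K}$. For $J=1,2,4,\dots$, let $r_J$ be its $L^2$-projection onto the span of the $\chi_\alpha$ with $J\le\deg\chi_\alpha<2J$. By Steps 1 and 2, it suffices to prove
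$$
\|r\|_{\partial K}^2+\sum_JJ\|r_J\|^2\lesssim\|w\|^2_{\partial K}. \tag{4.8}
$$

Given a linear functional $\mathcal F$ that vanishes on constants, let $p\in\mathbb P_k$ solve $(\nabla p,\nabla\psi)=\mathcal F(\psi)$ for all $\psi\in\mathbb P_k$. Then $\mathcal F(r)=\langle w,\partial_{\mathbf n}p\rangle$. Because $Dp\in\mathbb P_k$, Rellich's identity applies to this discrete problem:
$$
\mathcal F(Dp)=(\nabla p,\nabla Dp)=\tfrac12\int_{\partial K}X\cdot\mathbf n\,|\nabla p|^2 .
$$
Therefore
$$
|\mathcal F(r)|\le\|w\|_{\partial K}\|\nabla p\|_{\partial K},\qquad\|\nabla p\|^2_{\partial K}\lesssim\mathcal F(Dp). \tag{4.9}
$$

First take $\mathcal F(\psi)=\langle r,\psi-|K|^{-1}\int_K\psi\rangle$. Then $|p|_1\lesssim\|r\|_{\partial K}$ and $\mathcal F(Dp)\lesssim\|r\|_{\partial K}(\|\nabla p\|_{\partial K}+|p|_1)$. So (4.9) gives $\|r\|_{\partial K}\lesssim\|w\|_{\partial K}$.

Next take $\mathcal F=\sum_J(b_J,\cdot)$ with $b_J=Jr_J$, and split $p=\sum_Jp_J$ accordingly. Since $b_J\perp\mathbb P_{J-1}$, (4.2) gives $|p_J|_1\lesssim\|b_J\|/J$. By convexity, the exact Neumann solution $u_J$ with source $b_J$ and zero mean satisfies $\|u_J\|_{H^2}\lesssim\|b_J\|$ [12]. Thus (4.2) also gives
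$$
|u_J-p_J|_1\lesssim\|b_J\|/k,\qquad|(b_{J'},Du_J)|\lesssim\|b_{J'}\|\|b_J\|/J'.
$$
Combining these estimates,
$$
\mathcal F(Dp)\lesssim\sum_{J,J'}\frac{\|b_J\|\|b_{J'}\|}{\max\{J,J'\}}\lesssim\sum_J\frac{\|b_J\|^2}J=\mathcal F(r).
$$
Now (4.9) gives the second part of (4.8). ∎

We write $\tilde g$ for the harmonic extension of $g$ into $K$, and $\bar g$ for the mean of $g$ over $\partial K$.

**Proposition 4.5.** *For $g\in\mathbb B_k(\partial K)$,*
$$
|\tilde g|_1^2+\|g-\bar g\|_{\partial K}^2\lesssim E_K(g). \tag{4.10}
$$
*If $K$ is not a triangle, there is a nonconstant $g\in\mathbb B_k(\partial K)$ with $E_K(g)\gtrsim k\,|\tilde g|_1^2$.*

*Proof.* Interpolation and (4.1) give $\|g-q\|_{H^{1/2}(\partial K)}\lesssim k\|g-q\|_{\partial K}$ for $q\in\mathbb P_k$. This and the trace and Poincaré inequalities give (4.10).

If $n_K\ge4$, the two angles of some edge $e$ sum to at least $\pi$. Then $K$ contains a parallelogram with base $e$ and height $\gtrsim1$. Let $g=P_k-P_{k-2}$ on $e$, with Legendre polynomials $P_j$, and let $g=0$ elsewhere. Then $|\tilde g|_1^2\lesssim\|g\|_e\|g'\|_e\lesssim1$.

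Any $q\in\mathbb P_k$ has the same coefficient $c$ of $P_k$ on all translates of $e$ in the parallelogram. Hence $|q|_1^2\gtrsim kc^2$, while $k^2\|g-q\|_e^2\gtrsim k(1-c)^2$. So $E_K(g)\gtrsim k$. ∎

### 4.3. Division lemma

In this subsection, $e$ is an edge whose two angles sum to more than $\pi$, and $e'$ is an edge that does not touch $e$. The first lemma chooses coordinates along an affine diameter of $K$; cf. [13].

**Lemma 4.6.** *For $0<\eta\le\eta_0(c_0)$, there are affine coordinates $(x,y)$ with distortion $\lesssim1$, a number $\gamma\in[0,1]$, and an affine function $\ell_*(x)$ with the following properties.*

1. *On a fixed neighborhood of $[0,1]$, $1\lesssim\ell_*\le1$. On the line of $e$, both $\ell_*$ and $y$ are constant multiples of $\ell_{e'}$, with factors of modulus $\simeq1$.*
2. *On $K$, $x\ge0$ and $1-x\ge\max\{y,-\gamma y\}$.*
3. *Every point of $[0,1]\times[-\eta,0]$ has distance $\lesssim\gamma\eta$ from $K$.*

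*Proof.* Suppose the lines of $e$ and $e'$ meet at a point $O$. Then $O\notin K$. Let $K'$ be the largest dilate of $K$ about $O$ that meets $K$. If the lines are parallel, let $K'$ instead be a farthest translate of $K$ along them that meets $K$.

In both cases, a line separates $K$ from $K'$, and $K\cap K'$ contains a vertex of one of them. This point and its preimage are the ends of a chord of $K$, and $K$ has parallel supporting lines at these ends. One end, $V$, is a vertex of $K$. Choose coordinates in which the chord runs from $(0,0)$ to $V=(1,0)$, $0\le x\le1$ on $K$, and $y$ is the signed distance to the chord. The distortion is bounded because $K$ has width $\gtrsim1$.

The chord is not $e$, since the angles of $e$ sum to more than $\pi$. Its line belongs to the pencil of the two edge lines, so $V\notin e$ and
$$
y=c\,\bigl(\ell_e(V)\ell_{e'}-\ell_{e'}(V)\ell_e\bigr).
$$
We have $|c|\gtrsim1$ because $|\nabla y|=1$, and $|c|\lesssim1$ because $|y|\le1$ on $e$. This proves the assertion on $y$ in property 1.

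The normal cone at $V$ has opening $\gtrsim1$. After multiplying $y$ by a factor of modulus $\simeq1$, we may therefore assume $x+4y\le1$ on $K$. Let $\gamma_R,\gamma_L$ be the largest numbers in $[0,1]$ for which
$$
x\le1+\gamma_Ry,\qquad x+\gamma_L(y+\eta)\ge0\qquad\text{on }K,
$$
and set $\gamma=(\gamma_L+\gamma_R)/2$.

If $\gamma_R<1$, an edge leaves $V$ along $x=1+\gamma_Ry$ into $y<0$. It contains $(1-\gamma_R\eta,-\eta)$. If $\gamma_L<1$, some vertex has $y<-\eta$ and $x\le\gamma_L|y|$. The segment from the origin to this vertex meets $y=-\eta$ at some $x\in[0,\gamma_L\eta]$. So in all cases, the corners of $[0,1]\times[-\eta,0]$ are within $2\gamma\eta$ of $K$. Property 3 follows by convexity.

Now replace $x$ by $\tilde x=(x+\gamma_L(y+\eta))/(1+\gamma_L\eta)$. This moves the rectangle by $O(\gamma\eta)$, so property 3 is preserved. On $K$, we have $\tilde x\ge0$ and
$$
(1+\gamma_L\eta)(1-\tilde x)=1-x-\gamma_Ly\ge\max\{3y,-2\gamma y\},
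$$
which gives property 2.

Finally, $\ell_e+\ell_{e'}\simeq1$ on $K$. Let $\ell_*(\tilde x)$ be a suitable multiple of $(\ell_e+\ell_{e'})(\tilde x,0)$. Like $y$, it lies in the span of $\ell_e$ and $\ell_{e'}$, and property 1 follows. ∎

We use the norm $|||f|||=\|f\|+k^{-1}|f|_1$.

**Lemma 4.7 (Division).** *For $k\ge k_0$ and $f\in\mathbb P_k$, there is $p\in\mathbb P_{k-1}$ with*
$$
|||p|||+\|f-\ell_{e'}p\|_e\preceq|||f|||.
$$

On $e$, multiples of $\ell_*$ and of $y$ are multiples of $\ell_{e'}$. The proof removes such multiples from $f$ until what is left is either smooth across $e$ or concentrated away from $e$.

*Proof.* We use Lemma 4.6 with $\eta=L^{-70}$, and set
$$
\epsilon=\frac{L^{-4}}k,\qquad t=\frac{L^3}k,\qquad\tau=\frac{L^{30}}k,\qquad s=\min\Bigl\{\frac14,\frac{L^{65}}{\gamma k}\Bigr\}.
$$

*Step 1: reduction.* Let $\mathcal N(f)$ be the minimum over $p$ of the left-hand side of the assertion. It is a norm on $\mathbb P_k$. Let $\mathcal N_*<\infty$ be its maximum over $|||f|||=1$, and fix such an $f$. For polynomials in $\mathbb P_k$, write $g_1\equiv g_2$ if
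$$
g_1-g_2=\ell_*p+yG+f_0+R,\qquad\|G\|+\|f_0\|\preceq1,\qquad\|R\|\lesssim L^{-3},
$$
with $p,G\in\mathbb P_{k-1}$, $f_0\in\mathbb P_{k-m}$, and $R\in\mathbb P_k$. We claim that it suffices to find $r\in\mathbb P_k$ with
$$
f\equiv r,\qquad|||r|||+\|r\|_e\preceq1. \tag{4.11}
$$

Indeed, $f_0'=f_0+y(G-SG)+R-SR$ lies in $\mathbb P_{k-m+1}$ and satisfies $\|f_0'\|\preceq1$. With $p'=p+\pi_{\ell_*}f_0'\in\mathbb P_{k-1}$ and $r'=r+(1-\ell_*\pi_{\ell_*})f_0'$, we have
$$
f-SR=\ell_*p'+y\,SG+r'.
$$
By Lemma 4.3, (4.1), and (4.6), $|||SG|||+|||r'|||+\|r'\|_e\preceq1$ and $|||SR|||\lesssim L^{-2}$. Since $\ell_*\simeq1$, the identity then yields $|||p'|||\preceq1$. Property 1 gives $\mathcal N(f-SR)\preceq1$. Hence $\mathcal N_*\le CL^c+CL^{-2}\mathcal N_*$, and so $\mathcal N_*\preceq1$ for large $k$.

*Step 2: mollification.* Let $K$ contain a disc of radius $2\rho_0\simeq1$. Let $\psi$ be a smooth probability density supported in the concentric disc of radius $\rho_0$. Set
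$$
f_1(X)=\int(Sf)\bigl((1-\epsilon)X+\epsilon Y\bigr)\psi(Y)\,dY .
$$
Then $\|f_1-Sf\|\lesssim\epsilon|Sf|_1\lesssim L^{-3}$, so $f\equiv f_1$. Let $K^+$ be the $\rho_0\epsilon$-neighborhood of $K$. For $X\in K^+$, the integral uses only values in $K$. Therefore
$$
|\nabla^jf_1(X)|\lesssim\epsilon^{-j-1}\|Sf\|_{L^2(K\cap B(X,C\epsilon))},\qquad X\in K^+,\quad j\le2. \tag{4.12}
$$
In particular, $\|\nabla^jf_1\|_{L^2(K^+)}\lesssim\epsilon^{-j}$.

*Step 3: contraction toward the chord.* For $0\le\sigma\le s$ and $-\eta\le a\le0$, define the affine map
$$
\Psi_{\sigma,a}(x,y)=\bigl(x,\ (1-\sigma)y+\sigma a\ell_*(x)\bigr).
$$
Since $s\gamma\eta\le\epsilon/L$, property 3 and convexity give $\Psi_{\sigma,a}(K)\subset K^+$. Let $\psi_\eta$ be a fixed smooth probability density, rescaled to have support in $[-\eta,0]$. Set
$$
f_2=\int f_1\circ\Psi_{s,a}\,\psi_\eta(a)\,da.
$$
Differentiating in $\sigma$ shows that $f_1-f_2=y\int_0^sG_\sigma\,d\sigma$ modulo $\ell_*\mathbb P_{k-1}$, where
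$$
G_\sigma=\int(\partial_yf_1)\circ\Psi_{\sigma,a}\,\psi_\eta\,da=-\frac1{\sigma\ell_*}\int f_1\circ\Psi_{\sigma,a}\,\psi_\eta'\,da .
$$
The two formulas give $\|G_\sigma\|\lesssim\min\{\epsilon^{-1},(\sigma\eta)^{-1}\}$, whose integral is $\lesssim L/\eta$. Thus $f\equiv f_2$. Also, $|||f_2|||\preceq1$.

If $s=1/4$, then $f_2(X)$ is an average of $f_1$ over a vertical segment of length $\simeq\eta$. By property 1, $e$ is a graph over $x$ with bounded slope. Hence $\|f_2\|_e^2\lesssim\eta^{-1}$, and $r=f_2$ satisfies (4.11). From now on, we assume $s\gamma=L^{65}/k$. In particular, $\gamma>0$ and $\tau\le s/2$.

*Step 4: pointwise bounds.* For $X=(x,y)\in K$, let $\omega(X)$ be the set of points $(x',(1-\theta)y)$ with
$$
0\le\theta\le\tau,\qquad|x'-x|\le C\tau,\qquad\operatorname{dist}\bigl(x',(1-s)x+s[0,1]\bigr)\le C\epsilon/L,
$$
where $C$ is a sufficiently large constant. Let $1-\bar s=(1-s)(1-\theta)$, so that $s\le\bar s\le2s$. The image of such a point under $\Psi_{s,a}$ has the form
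$$
(1-\bar s)X+\bar sY+O(\epsilon/L),\qquad Y\in[0,1]\times[-\eta,0].
$$
It therefore lies in $K^+$. By (4.12),
$$
\sup_{\omega(X)}|\nabla^jf_2|\lesssim\epsilon^{-j}\mathcal M(X),\qquad j\le2, \tag{4.13}
$$
where
$$
\mathcal M(X)=\epsilon^{-1}\int\|Sf\|_{L^2(K\cap B(\Psi_{s,a}X,\,C'\tau))}\,\psi_\eta(a)\,da.
$$
We have $\mathcal M\lesssim1/\epsilon$ and, by Fubini's theorem, $\|\mathcal M\|\lesssim\tau/\epsilon=L^{34}$.

*Step 5: removal of low frequencies.* Let $n=\lceil L\rceil$. Consider Lagrange extrapolation to $0$ from the $n+1$ Chebyshev extremal points of $[t,(n^2+1)t]$. The absolute values of its weights sum to the value of the $n$th Chebyshev polynomial at $1+2/n^2$, which is at most $\cosh2$. Let $\mu$ be the unit mass at $0$ minus these weights. Then $\mu$ has bounded total variation and annihilates polynomials of degree at most $n$. Set
$$
\hat f(x,y)=f_2(x,y)-f_2\bigl(x+t(1-x),y\bigr),\qquad f_3(x,y)=\int\hat f\bigl((1+\vartheta)^{-2}x,\,y\bigr)\,d\mu(\vartheta).
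$$
Then $f_3-f_2$ is a linear combination, with bounded sum of absolute coefficients, of polynomials
$$
f_2\bigl((1-\theta)x+\theta\xi,\ y\bigr),\qquad\xi\in[0,1],\qquad t\le\theta\lesssim L^5/k.
$$

Each of these is $\equiv0$. To see this, let $U$ be composition with the dilation about $(\xi,0)$ by the factor $\rho=(1-\theta)^{1/m}$. By (4.13), the polynomial differs from $U^mf_2$ by $yG$ with $|G|\lesssim\theta\epsilon^{-1}\mathcal M$. Also, $\|U^if_2\|\preceq1$ for $i\le m$. The polynomial
$$
\prod_{j=k-m+1}^k(U-\rho^j)f_2
$$
belongs to $\mathbb P_{k-m}$. Since $\rho^j\le e^{-cL^2}$ for these $j$, it differs from $U^mf_2$ by $O(1/k)$ in $L^2(K)$. Hence $f\equiv f_3$.

*Step 6: averaging in $\sqrt x$.* For $X\in K$, call $b\in\mathbb R$ admissible if
$$
|b|\le\sqrt{1-x}+\sqrt{\max\{1-x,\,1-x-y\}}.
$$
By property 2, this implies $|b|\le3\sqrt{(1-x)/\gamma}$ and $|b|\lesssim1$. For $|w|\le\tau$, the point $x'=(\sqrt x+wb)^2$ thus satisfies $|x'-x|\lesssim\tau$ and
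$$
|x'-x|\le6\tau\sqrt{\frac{x(1-x)}\gamma}+C\tau^2\le\frac s2\,x(1-x)+\frac{18\tau^2}{s\gamma}+C\tau^2 .
$$
Here $\tau^2/(s\gamma)=\epsilon/L$. So all points at which $f_2$ is evaluated in $f_3(x',y)$ lie in $\omega(X)$. By (4.13) and the definition of $\hat f$,
$$
|\nabla^jf_3(x',y)|\lesssim\epsilon^{-j}\mathcal M(X),\qquad|f_3(x',y)|\lesssim(1-x+\tau)\frac t\epsilon\,\mathcal M(X). \tag{4.14}
$$

Let $\phi$ be the convolution of $n+2$ uniform densities on $[-\frac\tau{n+2},\frac\tau{n+2}]$. It is even, and $|\phi^{(j)}|\le(Cn/\tau)^{j+1}$ for $j\le n$. Define
$$
I_b(X)=\int f_3\bigl((\sqrt x+wb)^2,y\bigr)\phi(w)\,dw.
$$
This is an average of generalized translations of Bessel type. We claim that
$$
|I_b(X)|\le1/k\qquad\text{if $b$ is admissible and }|b|\ge L^{-24}. \tag{4.15}
$$
A substitution gives $I_b=\int\hat f(\sigma^2,y)\mathcal K(\sigma)\,d\sigma$, where
$$
\mathcal K(\sigma)=\int\frac{1+\vartheta}{|b|}\,\phi\Bigl(\frac{(1+\vartheta)\sigma-\sqrt x}b\Bigr)d\mu(\vartheta).
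$$
On the support of $\mathcal K$, we have $|\sigma|\le2$ and $|\hat f(\sigma^2,y)|\lesssim1/\epsilon$. Since $|b|\tau\ge L^6/k$, Taylor's formula in $\vartheta$ and the vanishing moments of $\mu$ give
$$
|\mathcal K|\lesssim\frac{(CL^5/k)^n}{n!}\Bigl(\frac{Cnk}{L^6}\Bigr)^{n+1}\lesssim k\,(C'/L)^n .
$$
This decays faster than any power of $k$, which proves (4.15).

*Step 7: construction of $r$.* Set
$$
Q(x,y,u,v)=I_{\sqrt u+\sqrt v}(X)+I_{\sqrt u-\sqrt v}(X).
$$
This is a polynomial in $\sqrt x,\sqrt u,\sqrt v,y$ that is even in each of the three roots. A monomial $x^iy^j$ of $f_3$ contributes $y^j$ times a form of degree $i$ in $(x,u,v)$. Thus $Q$ is a polynomial of total degree at most $k$ in $(x,y,u,v)$.

Let $X\in K$, $u=1-x$, and let $v$ lie between $1-x$ and $1-x-y$. Then $u,v\ge0$ by property 2. An even function $F$ satisfies $|F'(\sigma)/\sigma|\le\sup_{[0,\sigma]}|F''|$. With (4.14), this gives
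$$
|Q|\lesssim\mathcal M,\qquad|\partial_yQ|\lesssim\epsilon^{-1}\mathcal M,\qquad|\partial_uQ|+|\partial_vQ|\lesssim\tau^2\epsilon^{-2}\mathcal M.
$$
For the remaining derivative, pair $w$ with $-w$. With $d=wb$ and $x_\pm=(\sqrt x\pm d)^2$, and suppressing $y$,
$$
\partial_x\bigl[f_3(x_+)+f_3(x_-)\bigr]=f_3'(x_+)+f_3'(x_-)+\frac d{\sqrt x}\bigl(f_3'(x_+)-f_3'(x_-)\bigr).
$$
Since $x_+-x_-=4d\sqrt x$, we get $|\partial_xQ|\lesssim(\epsilon^{-1}+\tau^2\epsilon^{-2})\mathcal M$.

Define $r(x,y)=Q(x,y,1-x,1-x-y)\in\mathbb P_k$. The bounds above give $|||r|||\preceq1$. They also give $Q(x,y,1-x,1-x)-r=yG$ with $G\in\mathbb P_{k-1}$ and $\|G\|\preceq1$. On the other hand,
$$
Q(x,y,1-x,1-x)=f_3+R,\qquad R=I_{2\sqrt{1-x}}.
$$
Where $2\sqrt{1-x}\ge L^{-24}$, (4.15) gives $|R|\le1/k$. Elsewhere, (4.14) gives $|R|\lesssim L^{-48}L^7\mathcal M$. Hence $\|R\|\lesssim L^{-7}$, and $f\equiv r$.

Finally, on $e$ the two numbers $\sqrt{1-x}\pm\sqrt{1-x-y}$ are bounded, and their product is $y$, with $|y|\simeq1$. Both therefore have modulus $\gtrsim1$, and (4.15) gives $|r|\le2/k$ on $e$. This proves (4.11). ∎

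### 4.4. Vertex decomposition

Let $1_e$ be the indicator function of an edge $e$ on $\partial K$.

**Lemma 4.8.** *For $k\ge k_0$, every edge $e=[z,z']$, and every $p\in\mathbb P_{k-2}$,*
$$
E_K(1_e\lambda_z\lambda_{z'}p)\preceq\|p\|_{H^1}^2.
$$
*If the two angles of $e$ sum to at most $\pi$, this holds with $\lesssim$.*

*Proof.* Let $\|p\|_{H^1}=1$. By (4.2), $p=p_0+f$ with $p_0\in\mathbb P_{k-m}$, $\|p_0\|_{H^1}\lesssim1$, and $|||f|||\lesssim1/k$. For $p_0$, take $q=\Lambda_z\Lambda_{z'}p_0$ in the definition of $E_K$ and use (4.7).

It remains to treat $f$. Let $e_-$ and $e_+$ be the edges adjacent to $e$. On $e$, we have $\lambda_z\lambda_{z'}=c\,\ell_{e_-}\ell_{e_+}$ with $c\simeq1$.

Suppose the angles sum to at most $\pi$. Choose affine coordinates with $e=[0,1]\times\{0\}$ and $e_-\subset\{x=0\}$, so that $K\subset[0,1]\times[0,\infty)$. The polynomial
$$
\hat f(x,y)=2\int_{1/2}^1f(x,\sigma y)\,d\sigma
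$$
equals $f$ on $e$ and satisfies $|||\hat f|||\lesssim1/k$. Every edge $e'$ not touching $e$ has $y\gtrsim1$ and makes an angle of at least $c_0$ with $e_-$. So the Cauchy–Schwarz inequality on vertical lines gives $\|\hat f\|_{e'}\lesssim\|f\|\lesssim1/k$. Take $q=c\,\ell_{e_-}\ell_{e_+}\hat f$.

Otherwise, apply Lemma 4.7 successively, with degrees $k-2,k-3,\dots$, for the $n_K-3$ edges $e'$ not touching $e$. This gives $p'\in\mathbb P_{k-n_K+1}$ with
$$
|||p'|||+\Bigl\|f-p'\prod_{e'}\ell_{e'}\Bigr\|_e\preceq\frac1k.
$$
Take $q=c\,\ell_{e_-}\ell_{e_+}p'\prod_{e'}\ell_{e'}\in\mathbb P_k$, which vanishes on all edges other than $e$. ∎

For $g\in\mathbb B_k(\partial K)$ and a vertex $z$, define $T_zg\in\mathbb B_k(\partial K)$ as follows. On an edge $[z,z']$, parametrized by $x\in[0,1]$ starting at $z$, set
$$
T_zg=(1-x)\Bigl(g-\frac xk\,g'\Bigr).
$$
On the other edges, set $T_zg=0$. The bracket is Laguerre's polar derivative, which has degree at most $k-1$. Equivalently, $T_z$ multiplies the $j$th Bernstein coefficient by $1-j/k$. We have
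$$
\sum_zT_zg=g,\qquad T_z1=\lambda_z,\qquad\|T_zg\|_{\partial K}\lesssim\|g\|_{\partial K},
$$
where the last bound follows from (4.3). As $T_z$ acts edge by edge, it is well defined on the whole mesh skeleton.

**Theorem 4.9 (Vertex decomposition).** *For $k\ge2$, every vertex $z$, and every $g\in\mathbb B_k(\partial K)$,*
$$
E_K\bigl(T_z(g-\bar g)\bigr)\lesssim L^\beta E_K(g),\qquad E_K(\lambda_z)\lesssim1,
$$
*with $\beta$ as in Theorem 4.1.*

*Proof.* For $k<k_0$, take $q=0$ and use (4.10). Let $k\ge k_0$. The second bound follows from (4.7).

Let $q$ attain $E_K(g-\bar g)$. Then $\|q\|^2_{H^1}\lesssim E_K(g)$ by (4.10), and
$$
E_K\bigl(T_z(g-\bar g-q)\bigr)\lesssim k^2\|g-\bar g-q\|^2_{\partial K}\le E_K(g).
$$
So it suffices to bound the energy of $T_zq=\lambda_z(q-D_zq/k)$ when $\|q\|_{H^1}=1$. Write $q=q_0+Sq$.

For $q_0\in\mathbb P_{k-m}$, use the polynomial $\Lambda_z(q_0-D_zq_0/k)\in\mathbb P_k$. Parametrize $K$ by $X=z+\rho(Y-z)$, with $\rho\in[0,1]$ and $Y$ on the edges not containing $z$. Then $D_z=\rho\partial_\rho$ and $|\Lambda_z|\lesssim1-\rho$. By (4.3) with $i=1$, $\|\Lambda_zD_z\nabla q_0\|\lesssim k|q_0|_1$. So this polynomial is bounded in $H^1(K)$, and (4.7) gives $E_K(T_zq_0)\lesssim1$. On a triangle, the same argument applies to all of $q$, with the barycentric coordinate in place of $\Lambda_z$. This gives $\beta=0$.

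For the remaining part, $p=Sq-D_zSq/k$ lies in $\mathbb P_{k-1}$ and satisfies $\|p\|_{H^1}\lesssim L$. Split $p=p_0+D_zp_1$ by Lemma 4.3. The polynomial $\Lambda_zp_0$ shows that $E_K(\lambda_zp_0)\lesssim L^2$. On each of the two edges $[z,z']$,
$$
\lambda_zD_zp_1=\lambda_z\lambda_{z'}\,(z'-z)\cdot\nabla p_1 .
$$
The last factor lies in $\mathbb P_{k-2}$ and has $H^1$ norm $\lesssim L^3$. Lemma 4.8 completes the proof. For parallelograms, that lemma has no logarithmic loss, so $\beta=6$. ∎

### 4.5. Edge lemma

We return to the unscaled mesh. For $v\in V_h$, let $\tilde v$ be the elementwise harmonic function with the same trace on the skeleton, extended by zero outside $\Omega$. By Theorem 4.4 and (4.10),
$$
|\tilde v|^2_{H^1(K)}\lesssim a_h^K(v,v). \tag{4.16}
$$
Let $a_{h,i}=\sum_{K\subset\Omega_i}a_h^K$ and $\mathcal L=1+\log(Hk^2/h)$.

**Lemma 4.10 (Edge lemma).** *Every GDSW or RGDSW basis function $\phi$ satisfies*
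$$
a_{h,i}(\phi,\phi)+H^{-2}\|\tilde\phi\|^2_{L^2(\Omega_i)}\lesssim\mathcal L .
$$

*Proof.* It suffices to treat GDSW. By (4.4), $\|\phi\|^2_{L^2(\partial\Omega_i)}\lesssim H$. So the $L^2$ bound follows from the energy bound, (4.16), and Friedrichs' inequality. By minimality and Theorem 4.4, we only need a skeleton function $g$ with the boundary values of $\phi$ and $\sum_{K\subset\Omega_i}E_K(g)\lesssim\mathcal L$.

For a vertex $z$, take the nodal function $\varphi_z$. It satisfies $E_K(\varphi_z)\lesssim k^2h^{-1}\|\varphi_z\|^2_{\partial K}\lesssim1$.

For an edge $\mathcal E$, let
$$
\vartheta=\frac{\operatorname{dist}(\cdot,\partial\Omega_i\setminus\mathcal E)}{\operatorname{dist}(\cdot,\partial\Omega_i\setminus\mathcal E)+\operatorname{dist}(\cdot,\mathcal E)},
$$
with $\vartheta=0$ at the endpoints of $\mathcal E$. As $\Omega_i$ is Lipschitz, $|\nabla\vartheta|\lesssim1/r$, where $r$ is the distance to these endpoints. Set $g^1=\sum_z\vartheta(z)\lambda_z$. Since $E_K$ vanishes on constants and $E_K(\lambda_z)\lesssim1$,
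$$
\sum_KE_K(g^1)\lesssim\sum_K\min\Bigl\{1,\frac{h^2}{\min_Kr^2}\Bigr\}\lesssim1+\log\frac Hh.
$$
To match the boundary values, we add $1_e(\lambda_z-\varphi_z)$ for each endpoint $z$ of $\mathcal E$ and each mesh edge $e$ of $\mathcal E$ at $z$. It remains to show that $E_K(1_e\lambda_z)\lesssim L$.

We may assume $h_K=1$ and $k\ge k_0$. Let $e'$ be the other edge of $K$ at $z$, and let $\rho=(\ell_e+\ell_{e'})/4$. By (4.5), there is a univariate $f$ of degree at most $k/2$ with $f(0)=1$ and $\int_0^1f^2\lesssim k^{-2}$. The polynomial
$$
q=\Lambda_z\,\ell_{e'}\,\frac{1-f(\rho)}{4\rho}\in\mathbb P_k
$$
vanishes on $\partial K\setminus e$ and satisfies $k\|q-\lambda_z\|_e\lesssim1$. Moreover,
$$
|q|_1^2\lesssim\int_0^{1/2}\Bigl(\frac{(1-f)^2}\rho+\rho f'^2\Bigr)d\rho\lesssim L .
$$
For the first term, we used $|1-f(\rho)|\lesssim k\sqrt\rho$ when $\rho\le k^{-2}$, and the bound on $\int f^2$ otherwise. For the second, we used (4.3). ∎

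### 4.6. Proof of the condition number bound

We use the abstract Schwarz theory [21, Chapter 2]. Since $\delta\le H$, a coloring argument gives $\lambda_{\max}(M^{-1}A)\lesssim1$. For the smallest eigenvalue, we construct a stable decomposition of an arbitrary $u\in V_h$.

*Coarse component.* For each coarse basis function $\phi_j$, let $c_j$ be the mean of $\tilde u$ over a disc of radius $H$ centered in the support of $\phi_j$. Set $u_0=\sum_jc_j\phi_j$.

Let $B_i\supset\Omega_i$ be a disc of radius $CH$, centered in $\Omega_i$, that contains the discs of all $\phi_j$ not vanishing on $\Omega_i$. Let $\bar u_i=0$ if $\Omega_i$ touches $\partial\Omega$, and let $\bar u_i$ be the mean of $\tilde u$ over $B_i$ otherwise. The Poincaré and Friedrichs inequalities give
$$
H^{-1}\|\tilde u-\bar u_i\|_{L^2(B_i)}+|c_j-\bar u_i|\lesssim|\tilde u|_{H^1(B_i)}.
$$
On $\Omega_i$, we have $u_0-\bar u_i=\sum_j(c_j-\bar u_i)\phi_j$, with a bounded number of terms. The discs $B_i$ have bounded overlap. Hence Lemma 4.10 and (4.16) give, for $w=u-u_0$,
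$$
a_h(u_0,u_0)+a_h(w,w)+H^{-2}\|\tilde w\|^2_{L^2(\Omega)}\lesssim\mathcal L\,a_h(u,u). \tag{4.17}
$$

*Local components.* Call two mesh vertices adjacent if they belong to a common element. Let $\operatorname{dist}_i(z)$ be the resulting graph distance from $z$ to the vertices of $\overline\Omega_i$. Normalize the functions $(1-\operatorname{dist}_i/\nu)_+$ to obtain a partition of unity $\theta_i$ on the mesh vertices. Then $|\theta_i(z)-\theta_i(z')|\lesssim h/\delta$ for adjacent vertices. If $\theta_i(z)\ne0$, all elements at $z$ lie in $\Omega_i'$.

Let $g$ be the skeleton trace of $w$, and set
$$
g_i=\sum_z\theta_i(z)\,T_zg,\qquad\text{so that}\qquad\sum_ig_i=g.
$$
On each element, $w$ is the $a_h^K$-orthogonal sum of the minimal extension of $g$ and a function with zero trace. Let $u_i$ be the elementwise minimal extension of $g_i$, plus these zero-trace parts on the elements of $\Omega_i$. Then $u_i$ belongs to the $i$th local space, and $u=\sum_{i=0}^Nu_i$.

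Fix a vertex $z_K$ of $K$. On $\partial K$,
$$
g_i=\theta_i(z_K)\,g+\sum_{z\in K}\bigl(\theta_i(z)-\theta_i(z_K)\bigr)\bigl(T_z(g-\bar g)+\bar g\lambda_z\bigr).
$$
For $K\subset\Omega_j$, the sum vanishes unless $K$ lies in the strip $\Sigma_j\subset\Omega_j$ of width $2\delta$ along $\partial\Omega_j$. Only a bounded number of the $g_i$ are nonzero on $\partial K$. Also, $\bar g^2\lesssim h^{-2}\|\tilde w\|^2_{L^2(K)}+|\tilde w|_{H^1(K)}^2$. Theorems 4.4 and 4.9 therefore yield
$$
\sum_{i=1}^Na_h(u_i,u_i)\lesssim\Bigl(1+\frac{h^2}{\delta^2}L^\beta\Bigr)a_h(w,w)+\frac1{\delta^2}\sum_j\|\tilde w\|^2_{L^2(\Sigma_j)}.
$$
On Lipschitz subdomains, we have the strip estimate (cf. [21, Lemma 3.10])
$$
\|\tilde w\|^2_{L^2(\Sigma_j)}\lesssim\delta H\bigl(|\tilde w|^2_{H^1(\Omega_j)}+H^{-2}\|\tilde w\|^2_{L^2(\Omega_j)}\bigr).
$$
With (4.16) and (4.17), we conclude that
$$
\sum_{i=0}^Na_h(u_i,u_i)\lesssim\Bigl(1+\frac H\delta+\frac{h^2}{\delta^2}L^\beta\Bigr)\mathcal L\,a_h(u,u).
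$$
This proves Theorem 4.1. ∎

The same tools give a virtual element counterpart of the vertex-patch results of [17, 18], with a polylogarithmic loss.

**Corollary 4.11.** *Let Assumption 2.1 hold, and let $k\ge2$. Consider the additive Schwarz method with one local space for the element patch of each mesh vertex. Let the coarse space be spanned by the elementwise $a_h$-minimal extensions of the $\lambda_z$, $z\in\Omega$. Then the condition number is at most $C(\log k)^\beta$.*

*Proof.* Let $g$ be the skeleton trace of $u\in V_h$. Set $c_z=0$ for $z\in\partial\Omega$. Otherwise, let $c_z$ be the mean of $g$ over the boundary of one element at $z$. Split
$$
g=\sum_zc_z\lambda_z+\sum_zT_z(g-c_z).
$$
Comparing means across common edges and using (4.10), we get $|c_z-\bar g|^2\lesssim\sum_{K\ni z}E_K(g)$ on every element at $z$. Theorems 4.4 and 4.9 bound the energies of the minimal extensions of all terms. The zero-trace part on each element is assigned to one of its vertices, and coloring bounds the largest eigenvalue. ∎

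## 5. Conclusion

Under Assumptions 2.1 and 3.1, the GDSW and RGDSW preconditioners for the d-recipe virtual element method have condition numbers that grow at most polylogarithmically in the degree. This holds although the condensed discrete energy is not uniformly equivalent to the exact one. On triangles, and whenever $H\delta/h^2\ge(\log k)^\beta$, the bound reduces to $C(1+H/\delta)(1+\log(Hk^2/h))$.

We do not know whether the factor $(\log k)^\beta$ can be removed in general. Nonconvex elements, hanging nodes, short edges, coefficient jumps, and three dimensions are not covered.
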